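# On the Effective Length of Optimal Codes in Distributed Lossless Compression

Claude

*Autonomous unpublished manuscript*

**Abstract**—Shirani and Pradhan showed that encoders drawn from single-letter random ensembles lose the correlation between nearly identical inputs. We determine when this loss is forced on every code. The setting is lossless compression of finite-alphabet memoryless sources, with any number of encoders and decoders, decoder side information, and no helpers. At positive rates each encoder obeys a dichotomy. Suppose that it takes part in a tight Slepian–Wolf constraint, and that the joint probability matrix of its source and the conditioning variable of that constraint has full row rank. Then, in every reliable code, its bits are asymptotically unpredictable from a noisy copy of its input. Otherwise the same rates are achieved with bounded effective length, and an $\epsilon$-noisy copy predicts the bits with average error $O(\epsilon)$. For bounded rates, and under a non-degeneracy condition on the sources, we also determine the least effective length and the least prediction error up to constant factors.

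## I. Introduction

Shannon's source coding theorem [1] and its extension to separate encoders by Slepian and Wolf [2] are usually proved with codes in which each transmitted bit depends on the whole source block. On a single link this is harmless. In a network it can be costly, because terminals that observe almost the same data may need to transmit almost the same bits. Wagner, Kelly and Altuğ [3] met this effect as a discontinuity in a single-letter inner bound.

Shirani and Pradhan [4] explained the effect through the dependency spectrum of [5]. Apart from a single-letter term, an encoder from a single-letter ensemble has its spectrum at unbounded lengths, and that part of the spectrum carries no correlation. Their starting premise is that optimal rates require unbounded effective length, so that rate must be traded against correlation. Their theorems concern random ensembles, and leave open whether the trade-off belongs to the ensembles or to the coding problem itself.

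We answer this question for lossless source networks without helpers. Every constraint of such a network has the form $\sum_{i\in S}R_i\ge H(X_S|V)$. Two numbers attached to the constraint matter to an encoder $i\in S$. One is its slack $s$. The other is the *minimal correlation* $\sigma$ of $X_i$ with $V$, which is positive exactly when the matrix $P_{X_iV}$ has linearly independent rows. Let

$$\Lambda_i=\max\left\{1,\ \max\frac{\log(1/s)}{\log(2/\sigma)}\right\},$$

where the inner maximum is over the constraints that involve $i$ and have $\sigma>0$.

At positive rates, we show that encoder $i$ can have bounded effective length if and only if $\Lambda_i<\infty$. Suppose in addition that the rates are bounded, and that each source has a decoder whose other sources and side information do not determine it. Then the least effective length is of order $\Lambda_i$, and the least error in predicting the encoder's bits from an $\epsilon$-noisy copy of its input is of order $\min\{1,\epsilon\Lambda_i\}$. One code attains these orders at all encoders and for all $\epsilon$.

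The criterion has the following consequences.

1. At a corner of the Slepian–Wolf region of a doubly symmetric binary source, the encoder working at the conditional entropy loses all correlation, whatever the code.
2. Strictly between the two corners, every pair of sources can be compressed at the optimal sum rate with bounded effective lengths. Time-sharing between the corners does not in general achieve this.
3. A source whose alphabet is larger than that of the side information can always be compressed to its conditional entropy with bounded effective length.

For linear codes on symmetric channels, logarithmic growth of the parity-check density near capacity goes back to Gallager [6] and Sason and Urbanke [7]. Our converse follows Gallager's entropy argument, with the dependency spectrum in place of the row weight. The closest positive result we know is that of Montanari and Mossel [8]. They showed that nonlinear sparse encoders escape Gallager's bound for a dense set of memoryless sources, with one encoder and no side information. Their notion of smoothness is a worst-case Lipschitz condition, whereas effective length is an average. Wen and Gohari [9] give converse bounds for stable source codes. Vatedka, Chandar and Tchamkerten [10] prove a dichotomy for local *decoding* in distributed compression, which depends on the support of the source.

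Our construction uses two earlier ideas. Auxiliary variables allow bounded-degree codes to reach capacity [11], [12]. Martingales can extract unbiased bits from generalized Santha–Vazirani sources [13], [14]. We use a variant of the martingale extractor to produce, from the source itself, bits on which the conditioning variable has little or no information. We then combine these bits with a sparse hash. The condition $\sigma=0$ also appears in the theory of perfect privacy [15].

Section II fixes notation and Section III reviews the dependency spectrum. Section IV states the main results. Section V applies them to three multi-terminal problems, and Section VI concludes. The theorems are proved in the Appendix.

## II. Notation

All alphabets are finite and contain only letters of positive probability. Each source to be compressed has at least two letters. We write $[n]=\{1,\dots,n\}$ and $X^n=(X(1),\dots,X(n))$ for $n$ independent copies of $X$. Subscripts index terminals, and $X_S=(X_i)_{i\in S}$. Hamming distance is $d_H$ and the binary entropy function is $h_b$. Logarithms are to base two unless written $\ln$. Transmitted bits take values in $\{\pm1\}$. We set $\operatorname{sgn}(0)=1$ and $0^0=1$.

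An *$\epsilon$-copy* $\tilde X$ of $X$ equals $X$ with probability $1-\epsilon$, and is otherwise a fresh sample from the distribution of $X$.

## III. Effective Length and Minimal Correlation

Let $\underline e=(e_1,\dots,e_m):\mathcal X^n\to\{\pm1\}^m$. Each bit has an orthogonal decomposition $e_j=\sum_{A\subseteq[n]}e_{j,A}$, in which $e_{j,A}$ depends only on the coordinates in $A$ and has zero mean in each of them [16, Ch. 8]. For nonempty $A$, the numbers $\mathbb E e_{j,A}^2$ are four times the dependency spectrum of [4], [5]. We group them by length:

$$\mathbf P_N=\frac1m\sum_{j=1}^m\sum_{|A|=N}\mathbb E e_{j,A}^2,\qquad \sum_{N=0}^n\mathbf P_N=1 .$$

**Definition 1.** The *effective length* of $\underline e$ is $\ell(\underline e)=\sum_N N\mathbf P_N$. Its *prediction error* is

$$\delta_\epsilon(\underline e)=\min_{\underline g}\frac1m\,\mathbb E\, d_H\big(\underline e(X^n),\underline g(\tilde X^n)\big),$$

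where $\tilde X$ is an $\epsilon$-copy of $X$ and $\underline g$ ranges over all maps into $\{\pm1\}^m$.

A parity of $N$ uniform bits has effective length $N$. In general, let $X^{n,t}$ be $X^n$ with coordinate $t$ resampled. The standard formula for total influence [16, Ch. 8] gives

$$\ell(\underline e)=\frac2m\sum_{t=1}^n\mathbb E\,d_H\big(\underline e(X^n),\underline e(X^{n,t})\big).\tag{1}$$

**Definition 2.** The *minimal correlation* $\sigma(X;V)$ and the *maximal correlation* $\rho(X;V)$ are the minimum and the maximum of $\|\mathbb E[\psi(X)|V]\|_2$ over all $\psi$ with $\mathbb E\psi(X)=0$ and $\mathbb E\psi(X)^2=1$.

Thus $\sigma(X;V)>0$ if and only if the matrix $(P_{XV}(x,v))_{x,v}$ has rank $|\mathcal X|$. The next lemma is the tensorization argument of Witsenhausen [17], applied at both ends of the spectrum.

**Lemma 1.** *For a memoryless pair $(X,V)$ with correlations $\sigma$ and $\rho$,*

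$$\sum_N\sigma^{2N}\mathbf P_N\le\frac1m\sum_j\big\|\mathbb E[e_j|V^n]\big\|_2^2\le\sum_N\rho^{2N}\mathbf P_N.\tag{2}$$

*Moreover,*

$$\frac12-\frac12\Big(\sum_N(1-\epsilon)^{2N}\mathbf P_N\Big)^{1/2}\le\delta_\epsilon(\underline e)\le\frac12\min\{1,\epsilon\,\ell(\underline e)\}.\tag{3}$$

*Proof.* The quadratic form $\psi\mapsto\|\mathbb E[\psi(X)|V]\|_2^2$ has an orthonormal eigenbasis that contains the constant function. The constant has eigenvalue 1, and the other eigenvalues lie in $[\sigma^2,\rho^2]$. Products of these basis functions diagonalize the $n$-letter form. The component $e_{j,A}$ is a combination of the products whose non-constant factors lie exactly on $A$. This proves (2).

For an $\epsilon$-copy, $\mathbb E[\psi(X)|\tilde X]=(1-\epsilon)\psi(\tilde X)$ whenever $\psi$ has zero mean. The best prediction of $e_j$ errs with probability $\frac12(1-\mathbb E|\mathbb E[e_j|\tilde X^n]|)\le\frac12$. The Cauchy–Schwarz inequality and (2) now give the lower bound in (3). The choice $\underline g=\underline e$ has error $\frac12\sum_N(1-(1-\epsilon)^N)\mathbf P_N\le\epsilon\ell(\underline e)/2$. ∎

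## IV. Correlation Preservation in Optimal Source Codes

Consider a memoryless source $(X_1,\dots,X_k,W_1,\dots,W_{k'})$. Encoder $i\in[k]$ applies a deterministic map $\underline e_i:\mathcal X_i^n\to\{\pm1\}^{m_i}$. Decoder $d\in[k']$ observes $W_d^n$ and the messages of a set $I_d\subseteq[k]$ of encoders, and must reproduce $X_{I_d}^n$. Each decoder thus reproduces every source whose message it receives, which is what the absence of helpers means.

A sequence of codes with blocklengths tending to infinity is *reliable at rate $R$* if $m_i/n\to R_i$ for every $i$, and the probability $P_e$ that some decoder errs tends to zero.

**Definition 3.** A *constraint* is a pair $c=(d,S)$ with $\emptyset\ne S\subseteq I_d$. It *involves* the encoders in $S$. Its conditioning variable, slack and minimal correlations are

$$V_c=(X_{I_d\setminus S},W_d),\qquad s_c=\sum_{i\in S}R_i-H(X_S|V_c),\qquad\sigma_{i,c}=\sigma(X_i;V_c).$$

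The constraint is *tight* if $s_c=0$. We write $m_S=\sum_{i\in S}m_i$.

The rate region $\mathcal R$ consists of the nonnegative $R$ with $s_c\ge0$ for all $c$ [2], [18].

**Definition 4.** For $R\in\mathcal R$, let $\Lambda_i(R)$ be the least $\lambda\ge1$ such that

$$(\sigma_{i,c}/2)^\lambda\le s_c\quad\text{for every constraint $c$ involving $i$.}\tag{4}$$

If there is no such $\lambda$, set $\Lambda_i(R)=\infty$ and call encoder $i$ *exposed* at $R$.

Equivalently, encoder $i$ is exposed when some tight constraint $c$ involves it and $P_{X_iV_c}$ has rank $|\mathcal X_i|$.

The first theorem restricts the spectrum of every code.

**Theorem 1.** *Let $R\in\mathcal R$ with $R_i>0$, and let $c$ involve $i$. Every sequence of codes that is reliable at rate $R$ satisfies*

$$\limsup\sum_N\sigma_{i,c}^{2N}\,\mathbf P_N(\underline e_i)\le 2\ln2\,\frac{s_c}{R_i}.$$

*Proof.* See Appendix A. ∎

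The second theorem shows that there is no further obstruction.

**Theorem 2.** *Let $0<r\le1/2$. Suppose that every letter of every $X_i$ has probability at least $r$, and let $R\in\mathcal R\cap[r,1/r]^k$. There is a constant $K$, depending only on $r,k,k'$, with the following property. For any message lengths with $m_i/n\to R_i$, any $\gamma=\gamma_n>0$, and all large $n$, there is a code with*

$$\ell(\underline e_i)\le K\Lambda_i(R)\quad\text{for all }i$$

*and*

$$P_e\le P\Big(\log\frac1{P(X_S^n|V_c^n)}>m_S-\gamma\ \text{ for some tight }c=(d,S)\Big)+K2^{-\gamma}+o(1).\tag{5}$$

*In particular, $m_i=\lceil nR_i+n^{2/3}\rceil$ and $\gamma=\log n$ give a sequence that is reliable at rate $R$.*

*Proof.* See Appendix B. ∎

**Remark 1.** Up to the value of $K$ and the vanishing term, (5) is the information-spectrum bound for unrestricted random binning [19, Ch. 7]. The second-order rates given by that bound are therefore retained.

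Let $\ell_i^*(R)$ and $\delta_i^*(R,\epsilon)$ be the infima of $\liminf\ell(\underline e_i)$ and $\liminf\delta_\epsilon(\underline e_i)$ over all sequences that are reliable at rate $R$. The following is the main result.

**Theorem 3.**

*(a) Let $R\in\mathcal R$ have positive coordinates. If encoder $i$ is exposed, then every sequence that is reliable at rate $R$ has*

$$\ell(\underline e_i)\to\infty\qquad\text{and}\qquad\delta_\epsilon(\underline e_i)\to\tfrac12\quad\text{for every }\epsilon\in(0,1].$$

*There is a single sequence, reliable at rate $R$, in which every unexposed encoder has bounded effective length and has $\delta_\epsilon=O(\epsilon)$ uniformly in $n$.*

*(b) Let $0<r\le1/2$. Suppose that every letter of every $X_i$ has probability at least $r$, and that for each $i$ some constraint $c=(d,\{i\})$ has $H(X_i|V_c)\ge r$. Then for all $R\in\mathcal R$ with $\max_iR_i\le1/r$, all $i$, and all $\epsilon\in(0,1]$,*

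$$\ell_i^*(R)\asymp\Lambda_i(R),\qquad\delta_i^*(R,\epsilon)\asymp\min\{1,\epsilon\Lambda_i(R)\}.$$

*Here $\asymp$ means equality up to positive factors that depend only on $r,k,k'$. One sequence of codes attains all the upper bounds.*

*Proof.* See Appendix C. ∎

The assumptions on the sources in (b) hold for some $r$ whenever the joint distribution has full support and each encoder is heard by some decoder.

**Remark 2.** The conclusion for an exposed encoder is not special to $\epsilon$-copies. Its proof gives $\mathbf P_N\to0$ for every fixed $N$. By (2), the prediction error then tends to $1/2$ for any memoryless observer whose maximal correlation with $X_i$ is below one.

**Remark 3.** In [4], effective length is described as the number of inputs needed to find an output. For unexposed encoders, the bits of our construction can be computed exactly by reading $O(\Lambda_i)$ source symbols on average. Conversely, resampling an unread symbol cannot change a bit, so (1) shows that the average number of reads is at least $\ell/2$. The characterization therefore holds for this measure too.

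## V. Multi-terminal Communication Examples

**Example 1 (two encoders).** Take one decoder without side information. The sum-rate constraint has a constant conditioning variable, so its minimal correlations are zero. At a point with $R_1+R_2=H(X_1,X_2)$ strictly between the corners, the other two constraints have positive slack. By Theorem 3(a), both encoders can have bounded effective length.

Now let $X_1$ be a uniform bit, and let $X_2$ be its output through a binary symmetric channel with crossover probability $p\in(0,1/2)$. Then $\sigma(X_1;X_2)=1-2p$, and

$$\Lambda_1(R)=\max\left\{1,\frac{\log\big(1/(R_1-h_b(p))\big)}{\log\big(2/(1-2p)\big)}\right\}.$$

At $R_1=h_b(p)$, the first encoder has prediction error tending to $1/2$ in every reliable code. A code that time-shares between the corners inherits this error on a positive fraction of its bits, however small $\epsilon$ is. At the same rates, the code of Theorem 2 has error $O(\epsilon)$.

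**Example 2 (unequal alphabets).** Let $X_1$ be ternary and $X_2$ binary, dependent and with full support. Their joint probability matrix has rank two. At the corner $(H(X_1|X_2),H(X_2))$ neither encoder is exposed. At the corner $(H(X_1),H(X_2|X_1))$ the second encoder is exposed. Correlation can therefore be preserved by both encoders at one corner but not at the other.

**Example 3 (interference channel).** We adapt the example of [4]. Transmitter 1 sends $X^n$ over $m$ uses of a noiseless binary link, with $m/n\to R$. Its receiver has side information $W^n$, and $R\ge H(X|W)>0$. Transmitter 2 has an $\epsilon$-copy $\tilde X^n$ and an independent uniform message. In each channel use it sends a $q$-ary symbol and a guess of the bit of transmitter 1. Receiver 2 gets the symbol if the guess is right, and an erasure otherwise.

Let $C(R,\epsilon)$ be the supremum of the rates of the second message, in bits per channel use, at which both receivers can decode reliably.

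**Proposition 1.** *With $\delta^*$ defined for the source $X$ and side information $W$,*

$$(1-\delta^*(R,\epsilon))\log q\le C(R,\epsilon)\le1+(1-\delta^*(R,\epsilon))\log q.$$

*Proof.* Given the second message, the guesses are a function of $\tilde X^n$. Hence the average erasure probability is at least $\delta_\epsilon(\underline e)$, where $\underline e$ is the first encoder. The output of receiver 2 then has entropy at most $m+m(1-\delta_\epsilon(\underline e))\log q$. Fano's inequality gives the upper bound.

For the lower bound, take a reliable sequence whose prediction errors converge to a value $\delta$ close to $\delta^*$. Repeat each code over $b$ independent blocks, where $b\to\infty$ so slowly that $bP_e\to0$. With optimal guesses, the fraction of erasures converges to $\delta$ in probability. Draw the codewords of transmitter 2 independently and uniformly. They are independent of the erasures, and two of them agree on $u$ unerased positions with probability $q^{-u}$. A union bound shows that every rate below $(1-\delta)\log q$ is achievable. ∎

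Set $R=H(X|W)$ and $q\ge5$, so that $C(R,0)\ge\log q>1+\frac12\log q$.

- If $P_{XW}$ has rank $|\mathcal X|$, then $C(R,\epsilon)\le1+\frac12\log q$ for every $\epsilon>0$. No code removes the discontinuity at $\epsilon=0$.
- If the rank is smaller, then $C(R,\epsilon)\ge(1-O(\epsilon))\log q$, with no rate penalty on the first link.

Random binning is limited to $1+\frac12\log q$ in both cases. For a uniformly random encoder, the mean of $\|\mathbb E[e_j|\tilde X^n]\|_2^2$ is $(\mathbb E\sum_aP(a|\tilde X)^2)^n\to0$, so its prediction error tends to $1/2$ in probability. In the second case random binning is therefore strictly sub-optimal for all small $\epsilon>0$.

## VI. Conclusion

In lossless source networks without helpers, at positive rates, the loss of correlation found in [4] is unavoidable exactly for exposed encoders. All other encoders can have bounded effective length at no cost in rate. For non-degenerate sources and bounded rates, the slacks and minimal correlations determine the trade-off up to constant factors. We have not determined the best constants, and our decoders use exhaustive search. We also leave open whether the same criterion governs worst-case Lipschitz encoders.

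## Appendix

### A. Proof of Theorem 1

Let $c=(d,S)$ and $M_i=\underline e_i(X_i^n)$, and write $M_S$ for the messages of the encoders in $S$. Everything that decoder $d$ observes is a function of $(M_S,V_c^n)$. By Fano's inequality,

$$nH(X_S|V_c)\le H(M_S|V_c^n)+o(n)\le H(M_i|V_c^n)+m_S-m_i+o(n).\tag{6}$$

Thus $m_i-H(M_i|V_c^n)\le ns_c+o(n)$.

Let $e_1,\dots,e_{m_i}$ be the bits of $M_i$. Pinsker's inequality gives $1-h_b(\frac{1+b}2)\ge b^2/(2\ln2)$ for $|b|\le1$. Hence

$$m_i-H(M_i|V_c^n)\ge\sum_j\big(1-H(e_j|V_c^n)\big)\ge\frac1{2\ln2}\sum_j\big\|\mathbb E[e_j|V_c^n]\big\|_2^2 .$$

Apply the lower bound in (2) and divide by $m_i$. ∎

### B. Proof of Theorem 2

Put

$$B=\frac3{r^2},\qquad\xi=\frac{r^5}{16^4\,\mathrm e},$$

and take $n$ so large that $r/2\le m_i/n\le2/r$ for all $i$.

**Step 1: bits hidden from the conditioning variable.** Fix a source $X$, a variable $V$, and $\sigma=\sigma(X;V)$. Take a minimizer in Definition 2 and divide it by its value of largest modulus. This gives a function $\psi$ and a letter $a^*$ such that

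$$|\psi|\le1,\qquad\psi(a^*)=1,\qquad\mathbb E\mu(V)^2\le\sigma^2,\quad\text{where }\mu(v)=\mathbb E[\psi(X)|V=v].$$

Given $x\in\mathcal X^n$, start a walk at each position $u\in[n]$. Set $Z_{u,u-1}=0$ and

$$Z_{u,t}=Z_{u,t-1}+\operatorname{sgn}(Z_{u,t-1})\,(1-|Z_{u,t-1}|)\,\psi(x(t)),\qquad u\le t\le n.$$

Define $z_u(x)=\operatorname{sgn}(Z_{u,n})$.

The walk stays in $[-1,1]$. It is at $\pm1$ once it has read $a^*$, and it does not move after reaching $\pm1$. Coordinate $t$ can therefore affect $z_u$ only if $t\ge u$ and $a^*$ does not occur in positions $u,\dots,t-1$. Consequently

$$\sum_tP\big(z_u(X^n)\ne z_u(X^{n,t})\big)\le\sum_{t\ge u}(1-r)^{t-u}\le\frac1r .\tag{7}$$

Let $A_t(x)=t-\max\{t'<t:x(t')=a^*\}$, with $\max\emptyset=0$. At most $A_t(x)$ walks can move at time $t$, and $A_t(x)$ is determined by the letters before time $t$. Define

$$\mathcal G=\Big\{x:\sum_tA_t(x)^2\le Bn\Big\},\qquad\mathcal F=\Big\{v\in\mathcal V^n:\sum_t\mu(v(t))^2\le2\sigma^2n\Big\}.$$

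Both sets have probability tending to one. For $\mathcal F$ this is the law of large numbers, or is trivial if $\sigma=0$. For $\mathcal G$, extend the source to all integer times. Then $A_t$ is at most the distance back to the previous $a^*$. These distances form a stationary ergodic sequence of geometric variables with second moment at most $2/r^2<B$, so the ergodic theorem applies.

For $x,x'\in\mathcal X^n$, put

$$\tau(x,x')=\frac1n\sum_uz_u(x)z_u(x'),\qquad\hat\tau=\max\{0,\,|\tau|-\sigma\sqrt{2B}\}.$$

**Lemma 2.** *For every $x\in\mathcal X^n$ and every $v\in\mathcal F$,*

$$\mathbb E\Big[\mathbf 1_{\mathcal G}(X^n)\exp\Big(\frac{n\,\hat\tau(x,X^n)^2}{8B}\Big)\,\Big|\,V^n=v\Big]\le2 .$$

*Proof.* All expectations are conditional on $V^n=v$, so the letters $X(t)$ are independent. Run the walks on $X^n$. Summing their increments gives

$$\sum_uz_u(x)Z_{u,n}=\sum_tb_t\,\psi(X(t)),$$

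where $b_t$ is determined by $X(1),\dots,X(t-1)$ and $|b_t|\le A_t(X^n)$.

Let $Y=\sum_tb_t\big(\psi(X(t))-\mu(v(t))\big)$. Hoeffding's lemma, applied successively in $t$, gives

$$\mathbb E\exp\Big(\lambda Y-\frac{\lambda^2}2\sum_tA_t^2\Big)\le1\quad\text{for all real }\lambda .$$

Hence $\mathbb E[\mathbf 1_{\mathcal G}\,\mathrm e^{\lambda Y}]\le\mathrm e^{\lambda^2Bn/2}$. Averaging over a centered Gaussian $\lambda$ of variance $1/(2Bn)$ yields

$$\mathbb E\big[\mathbf 1_{\mathcal G}\,\mathrm e^{Y^2/(4Bn)}\big]\le\sqrt2 .$$

On $\mathcal G$, the Cauchy–Schwarz inequality gives $|\sum_tb_t\mu(v(t))|\le n\sigma\sqrt{2B}$. At most $A_n\le\sqrt{Bn}$ walks end away from $\pm1$, and taking the sign changes each by at most one. Thus $n\hat\tau\le|Y|+\sqrt{Bn}$ on $\mathcal G$, and

$$\frac{n\hat\tau^2}{8B}\le\frac{Y^2}{4Bn}+\frac14 .$$

The lemma follows because $\sqrt2\,\mathrm e^{1/4}<2$. ∎

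**Step 2: the encoders.** The encoders are drawn independently. An exposed encoder is a uniformly random map.

Consider an unexposed encoder $i$, and abbreviate $m=m_i$ and $\Lambda=\Lambda_i(R)$. Choose $K_0\ge4$, depending only on $r$ and $k$, such that $\mathrm e^{-K_0\xi r}\le r/(64Bk)$. Put $L=\lceil K_0\Lambda\rceil$. Then

$$\eta:=\frac2r\,\mathrm e^{-2L\xi r}\le\frac{(16B)^{-\Lambda}}{32Bk}.\tag{8}$$

Call a pair $(i,c)$ *active* if $i$ is unexposed, $c$ involves $i$, and $\sigma_{i,c}\le1/(8B)$. For each active pair, apply Step 1 to $(X_i,V_c)$. Denote the resulting objects by $z_u^{i,c}$, $\tau_{i,c}$, $\hat\tau_{i,c}$, $\mathcal G_{i,c}$ and $\mathcal F_{i,c}$.

Draw the following indices independently and uniformly:

- $J(t,a,b)\in[m]$, for $t\in[n]$, $a\in\mathcal X_i$ and $b\in[L]$;
- $U(j,c,b)\in[n]$, for $j\in[m]$, active $(i,c)$ and $b\in[2L]$.

The $j$th bit of the encoder is

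$$e_j(x)=(-1)^{|\{(t,b):\,J(t,x(t),b)=j\}|}\prod_{c:\,(i,c)\text{ active}}\ \prod_{b=1}^{2L}z^{i,c}_{U(j,c,b)}(x).$$

Changing one source letter changes the first factor for at most $2L$ values of $j$. There are at most $k'2^k$ constraints. By (1) and (7), every realization satisfies

$$\ell(\underline e_i)\le\frac{4Ln}m+\frac{4Lk'2^k}r\le K\Lambda$$

for a suitable $K=K(r,k,k')$.

For Remark 3, note that the first factor involves at most $L|\mathcal X_i|n/m$ positions on average over $j$. Each $z_u$ is computed with at most $1/r$ expected reads.

**Step 3: collision probabilities.** Let $\pi_i(x,x')$ be the probability that $\underline e_i(x)=\underline e_i(x')$. For an unexposed encoder, call $x'$ *near* $x$ if $d_H(x,x')\le\xi n$. For an exposed encoder, only $x$ itself is near $x$. All other sequences are *far* from $x$.

**Lemma 3.** *For every $i$ and $x$,*

$$\sum_{x'\ne x,\ x'\text{ near }x}\pi_i(x,x')\le\frac2{n^2}.\tag{9}$$

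*If $x'$ is far from $x$ and $c$ involves $i$, then*

$$\pi_i(x,x')\le2^{1-m_i}\exp\Big(\frac{ns_c}{8k}+\frac{n\,\hat\tau_{i,c}(x,x')^2}{8Bk}\Big),\tag{10}$$

*where $\hat\tau_{i,c}$ is taken to be zero if $(i,c)$ is not active.*

*Proof.* For an exposed encoder, $\pi_i(x,x')=2^{-m_i}$ whenever $x'\ne x$, and both claims hold.

Let $i$ be unexposed, and put

$$D=d_H(x,x'),\qquad\theta=\prod_{c:\,(i,c)\text{ active}}\tau_{i,c}(x,x')^{2L}\in[0,1].$$

The indicator of a collision is $\prod_j\frac12(1+e_j(x)e_j(x'))$. Expand this product over subsets $T\subseteq[m]$ and take expectations. The indices $U$ contribute $\theta^{|T|}$. The indices $J$ at positions where $x$ and $x'$ agree cancel. The remaining $2LD$ indices are independent, and each contributes $1-2|T|/m$. Therefore

$$\pi_i(x,x')=2^{-m}\sum_{T\subseteq[m]}\theta^{|T|}\Big(1-\frac{2|T|}m\Big)^{2LD}.\tag{11}$$

Since $L\ge4$, this is at most the $8D$th moment of the mean of $m$ independent uniform signs. That moment is at most $(8D-1)!!\,m^{-4D}\le(8D/m)^{4D}$. At most $(\mathrm en/(rD))^D$ sequences lie at distance $D$ from $x$. The sum in (9) is thus at most

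$$\sum_{1\le D\le\xi n}\Big(\frac1\xi\Big(\frac Dn\Big)^3\Big)^D\le\sum_{1\le D\le\xi n}\Big(\frac Dn\Big)^{2D}\le\frac1{n^2}\sum_{D\ge1}D^2\xi^{2D-2}\le\frac2{n^2}.$$

Now let $D>\xi n$. In (11), a term with $|T|>m/2$ is at most the term of the complement of $T$. A term with $|T|\le m/2$ is at most $(\theta\mathrm e^{-2L\xi r})^{|T|}$. Hence

$$\pi_i(x,x')\le2^{1-m}\big(1+\theta\mathrm e^{-2L\xi r}\big)^m\le2^{1-m}\mathrm e^{n\eta\theta}.$$

It remains to bound $\eta\theta$. Write $\sigma=\sigma_{i,c}$.

If $(i,c)$ is not active, then $(16B)^{-\Lambda}\le(\sigma/2)^\Lambda\le s_c$ by (4). So (8) gives $\eta\theta\le s_c/(32Bk)$, which implies (10).

If $(i,c)$ is active, write $\tau=\tau_{i,c}(x,x')$ and $\hat\tau=\hat\tau_{i,c}(x,x')$, so that $\theta\le\tau^{2L}$. When $|\tau|\le2\sigma\sqrt{2B}$, we have

$$\tau^{2L}\le(8B\sigma^2)^L\le\sigma^L\le\sigma^{2\Lambda}\le(\sigma/2)^\Lambda\le s_c .$$

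Otherwise $\tau^{2L}\le\tau^2\le4\hat\tau^2$. In either case (8) gives $\eta\theta\le(s_c+4\hat\tau^2)/(32Bk)$, which implies (10). ∎

**Step 4: decoding.** For $c=(d,S)$, set

$$h_c=\begin{cases}m_S-\gamma,&s_c=0,\\ n\big(H(X_S|V_c)+s_c/2\big),&s_c>0.\end{cases}$$

Suppose that decoder $d$ has side information $w$. For a candidate tuple $x'=(x_i')_{i\in I_d}$, write $v_c'=(x'_{I_d\setminus S},w)$. Call $x'$ *admissible* if $(x',w)$ has positive probability and, for every constraint $c=(d,S)$ of this decoder,

- $P(x_S'|v_c')\ge2^{-h_c}$, and
- $x_i'\in\mathcal G_{i,c}$ and $v_c'\in\mathcal F_{i,c}$ for every active pair $(i,c)$.

The decoder outputs the unique admissible tuple that is consistent with its messages, if there is one.

By Step 1 and the law of large numbers, the probability that the true tuple is inadmissible at some decoder is at most the first term of (5) plus $o(1)$.

Fix a decoder $d$ and the true values $(x,w)$. The expected number of admissible $x'\ne x$ that are consistent with the messages is

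$$\sum_{x'\ne x\text{ admissible}}\ \prod_{i\in I_d}\pi_i(x_i,x_i').$$

Split this sum according to the set $S$ of indices $i$ for which $x_i'$ is far from $x_i$. By (9), the part with $S=\emptyset$ is at most $(1+2/n^2)^k-1=o(1)$.

Let $S\ne\emptyset$ and $c=(d,S)$. First fix the near components $x'_{I_d\setminus S}$, which fixes $v_c'$. We may assume that $v_c'$ has positive probability and lies in $\mathcal F_{i,c}$ for all active $(i,c)$, since otherwise no completion is admissible. Every admissible completion satisfies $1\le2^{h_c}P(x_S'|v_c')$. By (10), the sum of $\prod_{i\in S}\pi_i(x_i,x_i')$ over the admissible far completions is at most

$$2^{k+h_c-m_S}\,\mathrm e^{ns_c/8}\ \mathbb E\bigg[\prod_{i:\,(i,c)\text{ active}}\mathbf 1_{\mathcal G_{i,c}}(X_i^n)\exp\Big(\frac{n\,\hat\tau_{i,c}(x_i,X_i^n)^2}{8Bk}\Big)\,\bigg|\,V_c^n=v_c'\bigg].$$

The product has at most $k$ factors, and Lemma 2 bounds the $k$th moment of each by 2. By Hölder's inequality the expectation is at most 2.

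Now sum over the near components, with weights $\prod_{i\in I_d\setminus S}\pi_i(x_i,x_i')$. By (9), these weights add up to at most $(1+2/n^2)^k\le2$ for large $n$. The contribution of $S$ is therefore at most

$$2^{k+2}\,2^{h_c-m_S}\,\mathrm e^{ns_c/8}.$$

If $c$ is tight, this equals $2^{k+2-\gamma}$. Otherwise $h_c-m_S=-ns_c/2+o(n)$, and the contribution tends to zero because $\mathrm e^{1/8}<\sqrt2$.

These bounds are uniform in $(x,w)$. Summing over all decoders and constraints proves (5) on average over the encoders. Some realization therefore satisfies (5), and every realization satisfies the bound on the effective lengths. The last assertion of the theorem follows from Chebyshev's inequality. ∎

### C. Proof of Theorem 3

*Part (a).* Suppose that encoder $i$ is exposed. Apply Theorem 1 to a tight constraint with $\sigma_{i,c}>0$. This gives $\mathbf P_N\to0$ for every fixed $N$. Since $\sum_N\mathbf P_N=1$, it follows that $\ell(\underline e_i)\to\infty$ and $\sum_N(1-\epsilon)^{2N}\mathbf P_N\to0$. By (3), $\delta_\epsilon(\underline e_i)\to1/2$.

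For the unexposed encoders, apply Theorem 2 with a sufficiently small $r$, and then apply (3).

*Part (b).* The assumptions imply $R_i\ge r$ for all $i$. The upper bounds follow from Theorem 2 and (3). The lower bounds for $\Lambda_i(R)=\infty$ follow from part (a).

Let $\Lambda=\Lambda_i(R)$ be finite, and put $\beta=\log(4/r)\ge3$. We claim that every reliable sequence satisfies

$$\liminf\sum_{N\ge\Lambda/\beta}\mathbf P_N(\underline e_i)\ge r^4.\tag{12}$$

Suppose first that $\Lambda\ge\beta$. Since $\Lambda>1$, some constraint $c$ involving $i$ has $\sigma=\sigma_{i,c}>0$ and $s_c=(\sigma/2)^\Lambda$. For $N<\Lambda/2$ we have $\sigma^{2N}\ge\sigma^\Lambda$. Theorem 1 then gives

$$\limsup\sum_{N<\Lambda/2}\mathbf P_N\le\frac2r\,2^{-\Lambda}\le\frac12,$$

which implies (12).

Suppose next that $\Lambda<\beta$, so that the sum in (12) equals $1-\mathbf P_0$. Apply (6) to the constraint $(d,\{i\})$ in the hypothesis. This gives $H(M_i)\ge nr-o(n)$. On the other hand, the inequality $h_b(\frac{1+b}2)\le\sqrt{1-b^2}$ and concavity give $H(M_i)\le m_i\sqrt{1-\mathbf P_0}$. Since $m_i\le n/r+o(n)$, (12) follows.

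From (12) we get $\ell_i^*(R)\ge r^4\Lambda/\beta$. Finally, $\frac12(1-\sqrt a)\ge\frac14(1-a)$ for $a\in[0,1]$, so (3) and (12) give

$$\delta_i^*(R,\epsilon)\ge\frac{r^4}4\big(1-\mathrm e^{-2\epsilon\Lambda/\beta}\big)\ge\frac{r^4}{4\beta}\min\{1,\epsilon\Lambda\}.\qquad∎$$
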